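\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\borel}{\mathcal{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}

\title{Stability of Covariance Tensor Fields\\ from the Law of Cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of both stability theorems of D\'iaz Mart\'inez, M\'emoli and Mio for multiscale covariance tensor fields (CTF): the $1$-Wasserstein bound for smooth kernels and the $\infty$-Wasserstein bound for the truncation kernel. Both follow from writing the law of cosines for two vectors and for their tensor squares, and comparing terms. The comparison loses nothing. It also gives the optimal constant in the first theorem and identifies exactly the radial kernels for which its conclusion holds.
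\end{abstract}

\section{Introduction}\label{S:intro}

The geometry of a dataset changes with the place and the scale at which it is observed, and a summary of that geometry is useful only if small errors in the data have a small effect on it. The multiscale covariance tensor field (CTF) of a probability measure $\alpha$ on $\real^d$ is one such summary. To a point $x$ and a scale $\sigma$ it assigns the second moment $\Sigma_\alpha(x,\sigma)$ of $\alpha$ about $x$, weighted by a kernel of width $\sigma$. The main result of D\'iaz Mart\'inez, M\'emoli and Mio \cite{dmm} is that this tensor is a Lipschitz function of $\alpha$, uniformly in $x$. For smooth kernels the metric is the Wasserstein distance $W_1$ \cite[Theorem~1]{dmm}. For the truncation kernel it is $W_\infty$, and one of the two measures must have bounded density \cite[Theorem~3]{dmm}. Their uniform consistency results and convergence rates rest on these two statements.

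The proofs in \cite{dmm}, which are the simplest we know of in the literature, are separate. The first differentiates a tensor-valued map along a segment, estimates the three resulting tensors, and integrates back. The second is much longer. It introduces an auxiliary field at an enlarged scale, splits the error into two terms and one of these into three integrals, and uses a bound for the moment of inertia of an annulus. In this paper we derive both theorems from one observation: the weighted tensor attached to a vector is a scalar function of its length times a \emph{unit} tensor that depends only on its direction. The law of cosines therefore gives the distance between two such tensors exactly, and only a function of one real variable remains to be estimated.

Several later works treat neighboring questions. Jin, M\'emoli, Smith and Wan \cite{wt} prove stability of localized measures, while Jin, M\'emoli and Wan \cite{gt} and Tinarrage \cite{tinarrage} consider local covariance matrices normalized by the local mass. Lim, Oberhauser and Nanda \cite[Proposition~3.3]{lon} give a Wasserstein bound for the ordinary covariance of boundedly supported measures. The closest precedents for our computation lie in matrix analysis. Andersson, Carlsson and Perfekt \cite[Proposition~4.1]{acp} compare two laws of cosines in the same way for radial maps of the complex plane, and explicit distances between rank-one matrices are a standard tool in phase retrieval (cf.\ \cite{bz}). A version of Lemma~\ref{L:cos} below, with constant $\sqrt2\,\Lip(g)$, can also be deduced from the operator inequalities of Araki and Yamagami \cite{ay} and Kittaneh \cite{kittaneh}. Our proofs invoke none of these results. From \cite{dmm} we retain the use of couplings and the idea that the jump of the truncation kernel matters only on a thin annulus.

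\paragraph{Contributions and Organization of the paper}
Section~\ref{S:covariance} fixes notation. Sections~\ref{S:smooth} and~\ref{S:trunc} prove the two stability theorems under their original hypotheses, starting from the definitions. Section~\ref{S:general}, which is not needed for these proofs, shows that the same argument determines the optimal $W_1$ constant for every radial kernel. Section~\ref{S:summary} contains final comments.

\section{Covariance Tensor Fields}\label{S:covariance}

\subsection{Preliminaries}

We identify $u\otimes v$ with the matrix $uv^T$ and give $\real^d\otimes\real^d$ the Frobenius inner product and norm, so that
\begin{equation}\label{E:inner}
\inner{u\otimes u}{v\otimes v}=\inner{u}{v}^2 .
\end{equation}
The unit ball of $\real^d$ has volume $\nu_d$, and $\Lip(g)\in[0,\infty]$ is the least Lipschitz constant of a function $g$.

\subsection{Multiscale Covariance Tensor Fields}

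\begin{definition}[\cite{dmm}]\label{D:kernel}
Let $f\colon[0,\infty)\to[0,\infty)$ be bounded and measurable, with $rf(r)\le C$ for some constant $C$ and all $r\ge0$. Assume that $C_d(\sigma)=\int_{\real^d}f(\|y\|^2/\sigma^2)\,dy$ is finite and positive for $\sigma>0$. The \emph{multiscale CTF} of a Borel probability measure $\alpha$ on $\real^d$ is
\[
\Sigma_\alpha(x,\sigma)=\frac1{C_d(\sigma)}\int (y-x)\otimes(y-x)\,
f\!\left(\frac{\|y-x\|^2}{\sigma^2}\right)\alpha(dy).
\]
\end{definition}

The \emph{Gaussian kernel} corresponds to $f(r)=e^{-r/2}$. The \emph{truncation kernel} corresponds to the indicator function of $[0,1]$, and has $C_d(\sigma)=\sigma^d\nu_d$. For any $f$, put
\[
Q(z)=f(\|z\|^2)\,z\otimes z,\qquad g(s)=s^2f(s^2),\qquad A_2=\sup_{s\ge0}\,sf(s^2).
\]
Then $Q(su)=g(s)\,u\otimes u$ for every unit vector $u$ and every $s\ge0$. Note that $\|Q\|\le C$ and $A_2^2\le C\sup f<\infty$.

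\section{Stability}\label{S:stability}

Let $\borel_1(\real^d)$ and $\borel_\infty(\real^d)$ denote the Borel probability measures with finite first moment and with bounded support, respectively. A \emph{coupling} of $\alpha$ and $\beta$ is a pair $(Y,Y')$ of random vectors on one probability space with laws $\alpha$ and $\beta$. The Wasserstein distances are the following infima over couplings:
\[
W_1(\alpha,\beta)=\inf\,\E\|Y-Y'\|,\qquad
W_\infty(\alpha,\beta)=\inf\,\operatorname{ess\,sup}\|Y-Y'\|.
\]
Given $x$, $\sigma$ and a coupling, set $Z=(Y-x)/\sigma$ and $Z'=(Y'-x)/\sigma$. By definition $\Sigma_\alpha(x,\sigma)=\sigma^2\,\E Q(Z)/C_d(\sigma)$, and likewise for $\beta$. Hence
\begin{equation}\label{E:coupling}
\|\Sigma_\alpha(x,\sigma)-\Sigma_\beta(x,\sigma)\|
\le\frac{\sigma^2}{C_d(\sigma)}\,\E\|Q(Z)-Q(Z')\|.
\end{equation}

\subsection{Smooth Kernels}\label{S:smooth}

\begin{theorem}[Stability for Smooth Kernels]\label{T:smooth}
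Let $f$ be as in Definition~\ref{D:kernel} and differentiable, with $r^{3/2}|f'(r)|\le A_1$ for all $r\ge0$. Put $A_f=2(A_1+A_2)$. For all $\alpha,\beta\in\borel_1(\real^d)$ and $\sigma>0$,
\begin{equation}\label{E:stab}
\sup_{x\in\real^d}\|\Sigma_\alpha(x,\sigma)-\Sigma_\beta(x,\sigma)\|
\le\frac{\sigma A_f}{C_d(\sigma)}\,W_1(\alpha,\beta).
\end{equation}
\end{theorem}

The next lemma contains the only tensor computation that we need. It does not assume that $f$ is differentiable.

\begin{lemma}\label{L:cos}
Let $I\subset[0,\infty)$ and $L\ge0$. Suppose that
\begin{equation}\label{E:hyp}
|g(s)-g(t)|\le L|s-t|\quad\text{and}\quad\sqrt2\,g(s)\le Ls
\qquad\text{for all }s,t\in I.
\end{equation}
Then $\|Q(z)-Q(z')\|\le L\|z-z'\|$ whenever $\|z\|,\|z'\|\in I$.
\end{lemma}

\begin{proof}
Write $z=su$ and $z'=tv$ with $s,t\in I$ and unit vectors $u,v$, and let $\kappa=\inner uv$. By \eqref{E:inner}, $u\otimes u$ and $v\otimes v$ are unit tensors with inner product $\kappa^2$. The law of cosines gives
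\begin{align}
\|z-z'\|^2&=(s-t)^2+2st\,(1-\kappa),\label{E:cos1}\\
\|Q(z)-Q(z')\|^2&=(g(s)-g(t))^2+2g(s)g(t)\,(1-\kappa^2).\label{E:cos2}
\end{align}
By \eqref{E:hyp} and $1-\kappa^2\le2(1-\kappa)$, each term on the right of \eqref{E:cos2} is at most $L^2$ times the term above it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:smooth}]
We have $|g'(s)|=|2sf(s^2)+2s^3f'(s^2)|\le A_f$ and $\sqrt2\,g(s)\le\sqrt2A_2s\le A_fs$. By the mean value theorem, \eqref{E:hyp} holds on $[0,\infty)$ with $L=A_f$. Thus $\|Q(Z)-Q(Z')\|\le A_f\|Y-Y'\|/\sigma$. Insert this in \eqref{E:coupling} and take the infimum over couplings.
\end{proof}

\subsection{The Truncation Kernel}\label{S:trunc}

\begin{theorem}[Stability for the Truncation Kernel]\label{T:trunc}
Let $\sigma,\lambda,c>0$, and let $\alpha,\beta\in\borel_\infty(\real^d)$ be supported in a common compact set of diameter at most $c$. Suppose that $\alpha$ is at most $\lambda$ times Lebesgue measure. Then, for the truncation kernel,
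\[
\sup_{x\in\real^d}\|\Sigma_\alpha(x,\sigma)-\Sigma_\beta(x,\sigma)\|
\le\lambda A\,W_\infty(\alpha,\beta),
\qquad A=2\sigma\bigl(1+d(1+c/\sigma)^{d-1}\bigr).
\]
\end{theorem}

\begin{proof}
Fix $x$ and $\varepsilon>W_\infty(\alpha,\beta)/\sigma$, and choose a coupling with $\|Z-Z'\|\le\varepsilon$ almost surely. Then, almost surely,
\begin{equation}\label{E:point}
\|Q(Z)-Q(Z')\|\le2\varepsilon\,\mathbf 1_{\{\|Z\|\le1\}}
+\mathbf 1_{\{1-\varepsilon\le\|Z\|\le1+\varepsilon\}}.
\end{equation}
Indeed, if both points lie in the closed unit ball, Lemma~\ref{L:cos} applies with $I=[0,1]$ and $L=2$, since $g(s)=s^2$ on $I$. If neither does, the left side is $0$. If exactly one does, the left side is at most $1$, and $\|Z\|$ is within $\varepsilon$ of $1$.

The right side of \eqref{E:point} involves only $Z$, whose density is at most $\lambda\sigma^d$. The annulus in \eqref{E:point} has volume at most $2\varepsilon\,d\nu_d(1+\varepsilon)^{d-1}$, which bounds its width times the area of its outer sphere. As $C_d(\sigma)=\sigma^d\nu_d$, \eqref{E:coupling} gives
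\[
\|\Sigma_\alpha(x,\sigma)-\Sigma_\beta(x,\sigma)\|
\le2\lambda\sigma^2\varepsilon\bigl(1+d(1+\varepsilon)^{d-1}\bigr).
\]
Let $\varepsilon$ decrease to $W_\infty(\alpha,\beta)/\sigma$, which is at most $c/\sigma$.
\end{proof}

\begin{remark}
For fixed $\sigma$ and $d$, our constant has order $c^{d-1}$ as $c\to\infty$, whereas the proof in \cite{dmm} gives order $c^{d+1}$. The exponent $d-1$ is optimal. To see this, let $\alpha$ be uniform on the ball of radius $R=c/2$ about the origin, $\lambda=1/(\nu_dR^d)$, $\beta=\delta_0$ and $\|x\|=\sigma$. Then $W_\infty(\alpha,\beta)=R$, $\|\Sigma_\beta(x,\sigma)\|=\sigma^{2-d}/\nu_d$ and $\|\Sigma_\alpha(x,\sigma)\|\le\lambda\sigma^2$. Every admissible constant therefore satisfies $A\ge\sigma^2\bigl((R/\sigma)^d-1\bigr)/R$.
\end{remark}

\subsection{General Kernels}\label{S:general}

Since \eqref{E:cos1} and \eqref{E:cos2} are identities, the argument can be reversed.

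\begin{proposition}[Optimal Constant]\label{P:sharp}
Let $f$ be any function as in Definition~\ref{D:kernel}. Inequality \eqref{E:stab} holds for all $\alpha,\beta\in\borel_1(\real^d)$ and $\sigma>0$, with some finite constant in place of $A_f$, if and only if $g$ is Lipschitz. The least such constant is
\[
A_f^*=\begin{cases}
\Lip(g)&\text{if }d=1,\\
\max\{\Lip(g),\sqrt2\,A_2\}&\text{if }d\ge2.
\end{cases}
\]
\end{proposition}

\begin{proof}
By \eqref{E:coupling}, every Lipschitz constant of $Q$ is admissible in \eqref{E:stab}. Taking $\alpha=\delta_z$, $\beta=\delta_{z'}$, $x=0$ and $\sigma=1$ gives the converse. Since $A_2<\infty$, it remains to show that $\Lip(Q)=A_f^*$.

For $d\ge2$, Lemma~\ref{L:cos} gives $\Lip(Q)\le A_f^*$. For $d=1$ the same bound holds because $\kappa^2=1$ in \eqref{E:cos2}. Conversely, $\kappa=1$ in \eqref{E:cos1} and \eqref{E:cos2} gives $\Lip(Q)\ge\Lip(g)$. For $s=t>0$ and $\kappa<1$, the ratio of \eqref{E:cos2} to \eqref{E:cos1} is $(1+\kappa)\,(sf(s^2))^2$. If $d\ge2$ we may let $\kappa\uparrow1$, which gives $\Lip(Q)\ge\sqrt2A_2$.
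\end{proof}

\begin{example}[The Gaussian kernel]
Here $A_2=e^{-1/2}$ and $g'(s)=(2s-s^3)e^{-s^2/2}$. The extrema of $g'$ occur at $s^2=(5\pm\sqrt{17})/2$, and give $\Lip(g)\approx0.830$. For $d\ge2$ the optimal constant is thus $\sqrt{2/e}\approx0.858$. The constant $2(A_1+A_2)$, which is also the one obtained in \cite{dmm}, is at best about $2.37$.
\end{example}

\begin{example}[The Epanechnikov kernel]
The function $f(r)=\max\{1-r,0\}$ is not differentiable, so Theorem~\ref{T:smooth} does not cover it. However, $g(s)=\max\{s^2-s^4,0\}$ has $\Lip(g)=2$, and $A_2\le1$. Hence \eqref{E:stab} holds with optimal constant $2$ in every dimension.
\end{example}

\section{Concluding Remarks}\label{S:summary}

We reduced the stability of covariance tensor fields to properties of the scalar function $g(s)=s^2f(s^2)$. If $g$ is Lipschitz, the field is Lipschitz in $W_1$. For the truncation kernel $g$ has one jump, whose cost is the mass of a thin annulus. The Lipschitz bound for $Q$ in the proof of Theorem~\ref{T:smooth} is, after rescaling, the estimate on which \cite{dmm} bases the stability of manifold clustering, so Lemma~\ref{L:cos} serves that application too.

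The same function governs the multiscale Fr\'echet function
\[
V_\alpha(x,\sigma)=\operatorname{tr}\Sigma_\alpha(x,\sigma)=\frac{\sigma^2}{C_d(\sigma)}\,\E\,g(\|Z\|).
\]
Using a coupling as in \eqref{E:coupling}, we get $|V_\alpha-V_\beta|\le\sigma\Lip(g)\,W_1(\alpha,\beta)/C_d(\sigma)$, and point masses on a ray show that this constant is optimal. Since $g(0)=0$, we have $A_2\le\Lip(g)$. By Proposition~\ref{P:sharp}, a CTF is therefore Lipschitz in $W_1$ exactly when its trace is, and the two optimal constants differ by a factor of at most $\sqrt2$.

\end{document}
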